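# Tail Probabilities of Hypervolume Improvement and Minimax Regret in Noise-Free Multi-objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many acquisition functions in multi-objective Bayesian optimization are functionals of the distribution of the hypervolume improvement (HVI). We determine how the attainable regret depends on how far into the tail this distribution is resolved. We consider $m\ge2$ noise-free objectives on $[0,1]^d$, $d\ge m$, with bounded norm in the reproducing kernel Hilbert space of a fixed Matérn-$\nu$ prior. We study all rules that respect stochastic dominance between HVI distributions but do not distinguish tail probabilities below a small floor $\tau$. For $\nu\ge1$, in the worst case over objectives and initial designs of at most $n$ points, the hypervolume regret of the best such rule after $n$ iterations has order
$$n^{-\frac1{m-1}}+n^{-\frac\nu d}+n^{-\frac{\nu}{md}}\big(\log\tfrac1\tau\big)^{-\frac{m-1}{2m}}.$$
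The first two terms form the minimax rate. The bound is attained by alternating between two quantiles of HVI, an adaptive form of the $\varepsilon$-probability of hypervolume improvement. If $\nu(m-1)\le d$, then from any fixed initial design such rules can reach the minimax rate exactly when $\log(1/\tau)=\Omega(n^{2\nu/d})$. Their Monte Carlo counterparts, with at least $50\log(4n)$ samples shared among the candidates, cannot reach it without $\exp(\Omega(n^{2\nu/d}))$ samples.

## 1 Introduction

The hypervolume indicator (Zitzler & Thiele, 1999) is a standard quality measure for approximations of a Pareto front. Its increment under one new point, the hypervolume improvement (HVI), is a random variable under a Gaussian process posterior. The mean of this variable is the expected hypervolume improvement, EHVI (Emmerich et al., 2006), which is often estimated by Monte Carlo (MC) sampling (Daulton et al., 2020). Wang, Yang & Affenzeller (2024) derived its exact distribution for two objectives. They proposed to maximize the probability that it exceeds a threshold $\varepsilon$ ($\varepsilon$-PoHVI), and reported an advantage over EHVI on problems that are hard to model.

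**Motivation** That work raises two questions. Does knowing the distribution of HVI, beyond its mean, lead to faster convergence? And does an exact computation offer anything that sampling does not?

The regret theory known to us answers neither. For one noise-free objective, Bull (2011) identified the minimax rate $n^{-\nu/d}$. Upper confidence bounds nearly attain it (Iwazaki, 2025), and Vazquez and Petit showed that expected improvement attains it (see Wang, Zheng, Wang & Ng, 2026). In that case the mean is enough. For several objectives, hypervolume regret has been bounded for random scalarizations (Golovin & Zhang, 2020; Zhang, 2024), trust regions (Daulton et al., 2022), and optimistic sets of fixed cardinality (Wang, Branke & Poloczek, 2026). Ament et al. (2023) showed that very small acquisition values matter when an acquisition function is maximized numerically. We show that very small probabilities affect the convergence rate even when the maximization is perfect.

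**Contributions** All results concern the noise-free, fixed-prior setting of Sec. 2. Put
$$\rho^*(n)=n^{-\frac1{m-1}}+n^{-\frac\nu d},\qquad \rho(n,\tau)=\rho^*(n)+n^{-\frac\nu{md}}\big(\log\tfrac1\tau\big)^{-\frac{m-1}{2m}}.$$

1. We define rules that see the HVI distribution down to a probability floor $\tau$, or through $S$ samples. We show that a region where the objectives are constant can hide useful candidates from all of these rules (Sec. 3).
2. We show that alternating between two quantiles of HVI gives regret $O(\rho(n,\tau))$ for small $\tau$. With a decreasing $\tau$ it gives the minimax rate $\rho^*(n)$, without knowledge of the budget or of the norm of the objectives. Exponentially decreasing thresholds, in contrast, can fail to converge (Sec. 4).
3. For $\nu\ge1$ and a worst-case initial design, we prove the matching lower bound for every rule with floor $\tau$, and for MC rules with $\tau=1/(2nS)$. For any fixed initial design and $\nu(m-1)\le d$, we determine the order of $\log(1/\tau)$ that is necessary and sufficient for the minimax rate (Sec. 5).

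## 2 Preliminaries

**Multi-objective optimization** We minimize $f\colon\mathcal X\to\mathbb R^m$ on $\mathcal X=[0,1]^d$, where $d\ge m\ge2$. We write $\preceq$ for the componentwise order, $e_i$ for the unit vectors, and $\mathbf 1$ for their sum. A vector $y$ *dominates* $z$ if $y\preceq z$. The reference point $r$ has positive coordinates. The hypervolume $\operatorname{HV}(Y)$ is the Lebesgue measure $\lambda$ of the set of $z\preceq r$ dominated by some element of $Y$.

**Bayesian optimization** A strategy starts from a finite nonempty evaluated design $X_0$. At iteration $t=0,1,\dots$ it selects $x_t$, observes $f(x_t)$ exactly, and sets $X_{t+1}=X_t\cup\{x_t\}$. It may be randomized and may know the budget $n$. Its regret is
$$R_n=\operatorname{HV}(f(\mathcal X))-\operatorname{HV}(f(X_n)).$$

**Gaussian process regression** The objectives have independent centered priors with a fixed Matérn kernel $k$ of smoothness $\nu>0$ and $k(x,x)=1$. Given the data on $X_t$, the posterior at $x$ is the law of $\mu_t(x)+\sigma_t(x)\xi$ with $\xi\sim\mathcal N(0,I_m)$. Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k$, and let $\mathcal F=\{f:\max_i\|f_i\|\le B\}$ for some $B>0$.

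Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $m,d,k,B,r$. We write $\Phi$ for the standard normal distribution function and abbreviate
$$s=n^{-\nu/d}.$$

We use two classical facts (Wu & Schaback, 1993; Wendland, 2005). First, if every point of $\mathcal X$ is within distance $h$ of $X_t$, then
$$\sup_x\sigma_t(x)\le Ch^\nu.\tag{1}$$
Second, $\|\cdot\|$ is equivalent to the Sobolev norm of order $\nu+d/2$. Hence, for a smooth compactly supported $\psi$, a scale $w\le1$, and translates with disjoint supports,
$$\Big\|\sum_ja_j\,\psi\big((\cdot-z_j)/w\big)\Big\|^2\le C_\psi\, w^{-2\nu}\sum_ja_j^2.\tag{2}$$
Indeed, the squared Sobolev norm of integer order $q$ is at most $C_\psi w^{d-2q}\sum_ja_j^2$, and (2) follows by interpolation. A *bump* is a scaled translate of a fixed smooth function $0\le\psi\le1$ that is supported in the open unit ball and has $\psi(0)=1$.

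The next lemma collects known estimates; for (c), compare Wenzel et al. (2023). A proof is in the appendix.

**Lemma 1.** *For every sequence of evaluations:*

*(a) $|f_i(x)-\mu_{t,i}(x)|\le\|f_i\|\sigma_t(x)$, and at most $\|f_i\|^2$ iterations satisfy $|f_i(x_t)-\mu_{t,i}(x_t)|>\sigma_t(x_t)$;*

*(b) $\sigma_t(x)\ge c\operatorname{dist}(x,X_t)^\nu$;*

*(c) for every $u>0$, at most $Cu^{-d/\nu}$ iterations satisfy $\sigma_t(x_t)\ge u$.*

**Hypervolume improvement** Let $U_t$ be the set of $z\preceq r$ that no element of $f(X_t)$ dominates. It is closed downward and shrinks with $t$. The HVI of $y$ is $\Delta_t(y)=\lambda\{z\in U_t:y\preceq z\}$, which is nonincreasing in $y$. We define the random improvement, its tail function, and its upper quantiles by
$$G_{t,x}(\xi)=\Delta_t\big(\mu_t(x)+\sigma_t(x)\xi\big),\qquad T_{t,x}(\varepsilon)=\Pr(G_{t,x}>\varepsilon),$$
$$Q_{t,x}(p)=\min\{\varepsilon\ge0:T_{t,x}(\varepsilon)\le p\}.$$
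Thus $T_{t,x}(\varepsilon)$ is $\varepsilon$-PoHVI. We also use the nonincreasing gap
$$\omega_t=\sup\{u\ge0: f(x)+u\mathbf1\in U_t\text{ for some }x\},\qquad\sup\emptyset=0.$$

**Lemma 2.** *Let $f\in\mathcal F$ and $u\ge0$.*

*(a) If $y+u\mathbf1\in U_t$, then $\Delta_t(y)\ge u^m$.*

*(b) $\Delta_t(f(x)-u\mathbf1)\le\Delta_t(f(x))+C(u+u^m)$.*

*(c) $R_t\le C\omega_t$ and $\omega_t\le C$.*

*Proof.* (a) The cube $[y,y+u\mathbf1]$ lies in $U_t$. Wedenig et al. (2026) use the same inscribed cube.

(b) Since $|f_i|\le B$, the additional region is covered by $m$ boxes with one side $u$ and the other sides at most $C+u$.

(c) $R_t$ is the volume of the part of $U_t$ dominated by $f(\mathcal X)$. This set lies in $[-B\mathbf1,r]$, which also bounds $\omega_t$. If it contains $z$ and $z+u\mathbf1$, then $u\le\omega_t$. Now integrate over the lines parallel to $\mathbf1$. ∎

## 3 The Tail of Hypervolume Improvement

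**Rules with limited tail resolution** For functions on $[0,\infty)$, we say that $T'$ *exceeds* $T$ if $T'\ge T$ and $T'\ne T$. We consider two classes of strategies.

- A *rule with floor* $\tau\in(0,1/10]$ never selects $x$ if $\max(T_{t,x'},\tau)$ exceeds $\max(T_{t,x},\tau)$ for some $x'$.
- An *MC rule* uses, in each iteration, $S\ge50\log(4n)$ independent samples of $\xi$ that are shared by all candidates. The samples are drawn in advance and may be reused across iterations. The rule never selects $x$ if the empirical tail function of some $G_{t,x'}$ exceeds that of $G_{t,x}$. For such a rule we set $\tau=1/(2nS)$.

These classes contain the maximizers of every increasing functional of the floored or sampled distribution, such as means, higher moments, quantiles and exceedance probabilities. The functional may depend on the iteration, the budget and the data. If it is not strictly increasing, ties must be broken consistently with the definitions above. Strategies that insert random or space-filling points regardless of their HVI are not covered.

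Put $Z=Z(\tau)=\sqrt{2\log(2m/\tau)}$ and $\Gamma=[-Z,Z]^m$. Then
$$\Pr(\xi\notin\Gamma)\le\tau/2,\qquad \rho(n,\tau)\asymp\rho^*(n)+(sZ^{1-m})^{1/m}.\tag{3}$$

**Masking** A deviation of size $u$ yields an HVI of order $u$ at an exposed corner of the front, but only of order $u^m$ along a finely resolved part of it. A nearly certain candidate at a corner can therefore be preferred to a much more uncertain candidate elsewhere.

To make this precise, fix $\beta\in(0,B]$ with $\Phi((m+1)\beta)\le0.52$, and let $W=\max(0,-\xi_1,\dots,-\xi_m)$. Let $D\subset\mathcal X$ be a box of positive volume and let $0<\gamma\le\min_ir_i$. We say that $(f,X_0)$ has the *decoy* $(D,\gamma)$ if:

- $\max_i\|f_i\|\le\beta$;
- $f$ vanishes on $D$, and $D$ meets $X_0$;
- every value $y$ of $f$ satisfies $0\preceq y$ or $y_m\ge\gamma$.

**Lemma 3.** *For each $(D,\gamma)$ there is $\eta>0$ with the following property. Let $(f,X_0)$ have this decoy, with $|X_0|\le n$ and $sZ\le1$. Fix a Borel set $A$ with $\Pr(\xi\in A)\le0.52$. Call $x$ masked at iteration $t<n$ if*
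$$G_{t,x}(\xi)\le\eta s(1+W)\,\mathbb 1_A(\xi)\qquad\text{for all }\xi\in\Gamma.$$
*A rule with floor $\tau$ never selects a masked point. The same holds for an MC rule on an event of probability at least $1/2$ that depends only on its samples and on $A$.*

*Proof.* We first find a competitor $x'\in D$. Here constants may depend on $(D,\gamma)$. Since $|X_t|\le2n$, some point of $D$ has distance at least $cn^{-1/d}$ from $X_t$, and there $\sigma_t\ge cs$ by Lemma 1(b). Also $\sigma_t$ vanishes on $D\cap X_0$. By continuity, some $x'\in D$ has $\sigma_t(x')=c_0s$, for a fixed small $c_0\le\gamma/4$.

Let $A'=\{W>2\beta\}$, so that $\Pr(A')=1-\Phi(2\beta)^m\ge0.72$. Take $\xi\in\Gamma\cap A'$ and put $y=\mu_t(x')+c_0s\xi$. By Lemma 1(a), $\|y\|_\infty\le c_0s(Z+\beta)\le\gamma/2$, and some coordinate satisfies
$$y_i\le-c_0s(W-\beta)\le-\tfrac12c_0\beta s(1+W).$$
The box $\{z:y_i\le z_i<0,\ \gamma/2\le z_l<\gamma\text{ for }l\ne i\}$ lies below $r$. It is dominated by $y$, and no value of $f$ dominates any of its points. Hence
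$$G_{t,x'}(\xi)\ge\kappa(1+W)\quad\text{on }\Gamma\cap A',\qquad\kappa=c_1s,\tag{4}$$
with $c_1>0$ fixed. Put $z_0=2+\log(3m)$ and $\eta=c_1/(1+z_0)$, and let $x$ be masked.

For $0\le\varepsilon<\kappa$ we have
$$\Gamma\cap\{G_{t,x}>\varepsilon\}\subset A,\qquad \Gamma\cap A'\subset\{G_{t,x'}>\varepsilon\}.\tag{5}$$
For $\varepsilon\ge\kappa$, write $\varepsilon=\kappa(1+z)/(1+z_0)$ with $z\ge z_0$. Then $\varepsilon\le\kappa z$, so
$$\Gamma\cap\{G_{t,x}>\varepsilon\}\subset\{W>z\},\qquad\Gamma\cap\{W>z-1\}\subset\{G_{t,x'}>\varepsilon\}.\tag{6}$$

Consider a rule with floor $\tau$. For $\varepsilon<\kappa$, (3) and (5) give
$$\max(T_{t,x}(\varepsilon),\tau)\le0.57<0.67\le T_{t,x'}(\varepsilon).\tag{7}$$
For $\varepsilon\ge\kappa$, put $q=\Pr(W>z)\le m\Phi(-z)$. Comparing Gaussian densities gives
$$\Pr(W>z-1)\ge\Phi(1-z)\ge e^{z-1/2}\Phi(-z)\ge3q.$$
By (6), $T_{t,x}(\varepsilon)\le q+\tau/2$ and $T_{t,x'}(\varepsilon)\ge3q-\tau/2$. If $q\ge\tau/2$, then $T_{t,x'}(\varepsilon)\ge T_{t,x}(\varepsilon)$. Otherwise $T_{t,x}(\varepsilon)\le\tau$. So the floored tail function of $x'$ exceeds that of $x$.

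Now consider an MC rule. With probability at least $1-nS\tau/2=3/4$, all its samples lie in $\Gamma$. The variable $\mathbb1_{A'}-\mathbb1_A$ has mean at least $0.2$. By Hoeffding's inequality, with probability at least $1-ne^{-S/50}\ge3/4$, every iteration has more samples in $A'$ than in $A$. When both events occur, (5) and (6) show that the empirical tail function of $x'$ exceeds that of $x$. ∎

## 4 $\varepsilon$-Probability of Hypervolume Improvement

**Alternating thresholds** Let $\bar p=1-\Phi(-1)^m$. Given levels $p_t\in(0,1)$, the *alternating rule* selects
$$x_t\in\arg\max_xQ_{t,x}(p_t)\quad(t\text{ even}),\qquad x_t\in\arg\max_xQ_{t,x}(\bar p)\quad(t\text{ odd}).$$
Even iterations seek a large but improbable improvement, and odd iterations seek a likely one. Varying the target of a search in this way is a classical idea (Gutmann, 2001; Jones, 2001).

This is $\varepsilon$-PoHVI with an adaptive threshold. Let $\varepsilon_t$ be the largest quantile at the current level $p$. Then $T_{t,x}(\varepsilon_t)\le p$ for all $x$. If $\varepsilon_t>0$, equality holds at $x_t$, because the HVI distribution has no positive atoms.

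The law of $G_{t,x}$ is weakly continuous in $x$ and is supported on an interval. Its quantiles are therefore continuous in $x$, and the maxima exist. For $p_t\equiv\tau$, we may break ties by maximizing the continuous function
$$x\mapsto\int_0^\infty\max(T_{t,x}(\varepsilon),\tau)\,e^{-\varepsilon}\,\mathrm d\varepsilon.$$
The rule then has floor $\tau$, because both quantiles are nondecreasing functionals of $\max(T_{t,x},\tau)$ and the integral is strictly increasing.

**Theorem 1.** *There is $\tau_0=\tau_0(m,B)\in(0,1/10]$ such that, for every $\nu>0$, $f\in\mathcal F$, $X_0$ and $n\ge1$, the alternating rule with any tie-breaking satisfies:*

*(a) $R_n\le C\rho(n,\tau)$ if $p_t\equiv\tau\le\tau_0$;*

*(b) $R_n\le C\rho^*(n)$ if $p_t=\exp(-(t+1)^{2\nu/d})$.*

*Proof.* We first bound the two quantiles. Write $\sigma=\sigma_t(x)$, $Z=Z(p)$ and $\alpha=1/(4\sqrt m)$. As $p\to0$,
$$\Pr(\xi\preceq-2\alpha Z\mathbf1)=e^{-(1+o(1))Z^2/8},\qquad\text{whereas}\qquad p=2me^{-Z^2/2}.$$
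Choose $\tau_0$ so that, for $p\le\tau_0$, this probability is larger than $p$ and $\alpha Z\ge B$. Together with (3) and Lemma 1(a), this gives
$$\Delta_t(f(x)-\alpha Z\sigma\mathbf1)\le Q_{t,x}(p)\le\Delta_t(f(x)-2Z\sigma\mathbf1).\tag{8}$$
Next, $\Pr(\mathbf1\preceq\xi)=1-\bar p$, and $\Pr(\xi\preceq z\mathbf1)>\bar p$ for a constant $z$. With $C_0=z+B$ we obtain
$$\Delta_t(f(x)+C_0\sigma\mathbf1)\le Q_{t,x}(\bar p)\le\Delta_t(\mu_t(x)+\sigma\mathbf1).\tag{9}$$

Let $n$ be larger than a suitable constant, and put $n'=\lfloor n/2\rfloor$. The realized improvements $\Delta_t(f(x_t))$ for $n'\le t<n$ sum to at most $R_{n'}\le C\omega_{n'}$.

*An even iteration bounds the uncertainty.* There are at least $n/10$ even $t\in[n',3n/4)$. By Lemma 1(c), at most $n/20$ of them have $\sigma_t(x_t)>Cs$. Among the others, one has $\Delta_t(f(x_t))\le C\omega_{n'}/n$. Fix this $t$ and let $Z=Z(p_t)$. For every $x$ with $f(x)\in U_t$, Lemma 2(a,b) and (8) give
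$$(\alpha Z\sigma_t(x))^m\le Q_{t,x}(p_t)\le Q_{t,x_t}(p_t)\le C\big(\omega_{n'}/n+Zs+(Zs)^m\big).$$
Since $Z\ge1$, all these $x$ satisfy
$$\sigma_t(x)\le\bar\sigma:=C\big((\omega_{n'}/n)^{1/m}+(sZ^{1-m})^{1/m}+s\big).$$

*A later odd iteration bounds the gap.* There are at least $n/10$ odd $l\in[3n/4,n)$. By Lemma 1(a), all but $mB^2$ of them satisfy $f(x_l)\preceq\mu_l(x_l)+\sigma_l(x_l)\mathbf1$. Among these, one has $\Delta_l(f(x_l))\le C\omega_{n'}/n$. For this $l$ and every $x$, (9) gives
$$\Delta_l(f(x)+C_0\sigma_l(x)\mathbf1)\le Q_{l,x_l}(\bar p)\le\Delta_l(f(x_l))\le C\omega_{n'}/n.$$
Suppose that $f(x)+u\mathbf1\in U_l$ with $u\ge0$. Then $f(x)\in U_t$, so $\sigma_l(x)\le\sigma_t(x)\le\bar\sigma$. Lemma 2(a) now gives $u\le C_0\bar\sigma+C(\omega_{n'}/n)^{1/m}$. Hence $\omega_n\le\omega_l\le C\bar\sigma$.

*The recursion.* Write $\rho_n=\rho(n,\tau)$ in case (a) and $\rho_n=\rho^*(n)$ in case (b). In case (b) we have $Z\ge c/s$, so in both cases $(sZ^{1-m})^{1/m}+s\le C\rho_n$. For any $\theta>0$, Young's inequality gives
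$$C(\omega_{n'}/n)^{1/m}\le\theta\omega_{n'}+C_\theta n^{-1/(m-1)}.$$
Therefore $\omega_n\le\theta\omega_{n'}+C_\theta\rho_n$. We have $\rho_{n'}\le\Lambda\rho_n$ with $\Lambda=3^{\max(1,\nu/d)}$. Taking $\theta=1/(2\Lambda)$, induction gives $\omega_n\le C\rho_n$. The base cases hold uniformly in $\tau$, because $\omega_n\le C$ and $\rho_n\ge1/n$. Lemma 2(c) completes the proof. ∎

**Remark.** The proof uses the quantiles only through (8) and (9). It therefore also applies to the scores $\Delta_t(\mu_t-Z(p_t)\sigma_t\mathbf1)$ and $\Delta_t(\mu_t+\sigma_t\mathbf1)$, which cost one HVI evaluation each for any $m$. The first is the confidence-bound criterion of Emmerich et al. (2006) and Ponweiser et al. (2008). In case (b) its multiplier grows like $t^{\nu/d}$.

**Decreasing thresholds** The scaling scheme of Wang, Yang & Affenzeller (2024) uses $\varepsilon_t=\varepsilon_0e^{-ct}$. With a fixed prior, this threshold falls too quickly to guarantee convergence.

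**Proposition 1.** *Fix $X_0$ and a positive sequence $\varepsilon_t=o(t^{-\nu/d})$. Let $x_t$ maximize the exact value $T_{t,x}(\varepsilon_t)$, with deterministic tie-breaking. Then $\inf_nR_n>0$ for some $f\in\mathcal F$.*

*Proof.* Choose disjoint closed cubes $D,E\subset\mathcal X$ such that $D$ meets $X_0$. Let $0\le\chi\le1$ be smooth, equal to $0$ on $D$ and to $1$ on $E$. For small $\gamma$, the function $f=\gamma\chi\cdot(\mathbf1-e_1)$ has the decoy $(D,\gamma)$. The last inequality in (7), with $n=t+1$ and $\tau=1/10$, gives $\max_xT_{t,x}(\varepsilon_t)\ge0.67$ for large $t$.

The vector $0$ has been observed, so an improvement requires a negative coordinate. For $x\in E$,
$$T_{t,x}(\varepsilon_t)\le\Phi(\beta)+(m-1)\Phi(\beta-\gamma/\sigma_t(x)).$$
This is below $0.6$ whenever $\sigma_t(x)$ is below a constant. By Lemma 1(c), $E$ is evaluated only finitely often, so some ball in $E$ is never evaluated. Subtracting a small bump on this ball from $f_1$ leaves the run unchanged and adds a fixed amount of attainable hypervolume. ∎

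## 5 Lower Bounds

**Arbitrary strategies** We first record the minimax rate. The two arguments are standard; compare Bull (2011) and Zhang (2024). Define
$$\varphi(x)=\Big(2x_1-1,\ \dots,\ 2x_{m-1}-1,\ -\sum_{i<m}(2x_i-1)\Big),$$
where subscripts denote coordinates of $x$. The values of $\varphi$ lie in the hyperplane $\Pi=\{y:\sum_iy_i=0\}$ and satisfy $\|\varphi(x)\|_\infty\le m$.

**Lemma 4.** *Every strategy with $|X_0|\le n$ satisfies $\sup_{f\in\mathcal F}\operatorname ER_n\ge c\rho^*(n)$.*

*Proof.* Place $4n$ disjoint balls of radius $w=cn^{-1/d}$ in $\mathcal X$. When $f=0$, some ball is missed with probability at least $1/2$. By (2), we may give $f_1$ a negative bump of depth $cw^\nu$ on that ball. The expected regret is then at least $cs$.

Next take $f=\gamma\varphi$ with a small constant $\gamma$. For small $u$, the set $\{f(x)+q\mathbf1:x\in\mathcal X,\ 0<q<u\}$ lies below $r$ and has volume $cu$. Each observation dominates at most $(mu)^m/m!$ of this volume. Taking $u$ to be a small multiple of $n^{-1/(m-1)}$ gives $R_n\ge cn^{-1/(m-1)}$. ∎

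**A worst-case initial design** The next problem has its best trade-offs on a face of $\mathcal X$. The initial design resolves a slightly worse front elsewhere, and all candidates near the face are then masked.

**Theorem 2.** *Let $\nu\ge1$. For every $n$ and every rule with floor $\tau$, there are $f\in\mathcal F$ and $X_0$ with $|X_0|\le n$ such that $\operatorname ER_n\ge c\rho(n,\tau)$. The same holds for every MC rule, with $\tau=1/(2nS)$.*

*Proof.* We choose small constants $\gamma$ and $\theta$, and then a large constant $C_1$, in this order. Put
$$w^\nu=\theta(sZ^{1-m})^{1/m},\qquad g=w^\nu/4.$$
Then $w\le0.1$, and $g\le w/4$ because $\nu\ge1$. By Lemma 4 and (3), we may assume that $(sZ^{1-m})^{1/m}\ge C_1\rho^*(n)$. In particular, $sZ\le1$.

*The objectives.* Let $u$ denote the $m$-th coordinate of $x$, and let $v=4m(e_m-e_1)\in\Pi$. Define
$$f(x)=\gamma\big[a_1(u)v+a_2(u)\varphi(x)+(a_3(u)-g\chi(u))\mathbf1\big].$$
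Here $a_1,\chi\in[0,1]$, $a_2\in[0,2]$ and $a_3\ge0$ are fixed smooth functions such that:

- $a_1=1$ on $[0,0.6]$, and $a_1=0$ on $[0.7,1]$;
- $a_2=1$ on $[0,0.2]$, $a_2(0.4)=2$, and $a_2=0$ on $[0.7,1]$;
- $a_3(u)=u$ on $[0,0.2]$, $a_3(0.4)=0$, $a_3=6m$ on $[0.6,0.7]$, and $a_3=0$ on $[0.9,1]$;
- $\chi=1$ on $[0,0.1]$, and $\chi=0$ on $[0.2,1]$.

The norms of the $f_i$ are at most $C\gamma\le\beta$. For $u\le0.6$ we have $f_m\ge\gamma$, and for $u\ge0.6$ we have $0\preceq f$. Moreover, $f$ vanishes on $D=\{u\ge0.9\}$, and $\sum_if_i\ge0$ whenever $u\ge g$.

*The design.* Let $X_0$ consist of a point of $D$, a grid of spacing at most $w$ in $\{u\ge w\}$, and a net in the slice $\{u=0.4\}$. Choose the net so that every point of
$$P=\gamma\big(v+2\varphi(\mathcal X)\big)\subset\Pi$$
is within sup-distance $\gamma g$ of an observed vector. This takes at most $C(w^{-d}+g^{1-m})$ points, which is at most $n$ for large $C_1$. The pair $(f,X_0)$ has the decoy $(D,\gamma)$, and (1) gives $\sigma_t\le Cw^\nu$. By the choice of the net,
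$$z\text{ is dominated by an observation if }\textstyle\sum_iz_i\ge m\gamma g\text{ and the orthogonal projection of }z\text{ onto }\Pi\text{ lies in }P.\tag{10}$$

*Masking.* Suppose that the slab $\{u<w\}$ contains no evaluated point at iteration $t$. Let $x$ lie in the slab, and write $\sigma=\sigma_t(x)$. Then
$$m\gamma(2g-u)\le\beta\sigma.$$
This is trivial for $u\ge2g$. For $u<2g\le w/2$, Lemma 1(b) gives $\sigma\ge cg$, so it holds for small $\gamma$.

Take $\xi\in\Gamma$, and put $y=\mu_t(x)+\sigma\xi$ and $\delta=m\gamma g-\sum_iy_i$. Since $\sum_if_i(x)=m\gamma(u-g)$, Lemma 1(a) gives
$$\delta\le\sigma\Big((m+1)\beta-\sum_i\xi_i\Big)\le m\sigma(1+W).$$
All points within distance $c\gamma$ of $f(x)$ project into $P$. Both $\|y-f(x)\|_\infty$ and $\max(\delta,0)$ are at most $C\sigma Z\le C\theta(sZ)^{1/m}\le C\theta$. For small $\theta$, every point within sup-distance $\max(\delta,0)$ of $y$ therefore projects into $P$.

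If $\delta\le0$, then $\Delta_t(y)=0$ by (10). If $\delta>0$, every $z\succeq y$ with $\sum_iz_i\ge m\gamma g$ is dominated by some $z'\succeq y$ with $\sum_iz_i'=m\gamma g$. Statement (10) applies to $z'$, so $z\notin U_t$. What remains is a simplex, and $\Delta_t(y)\le\delta^m/m!$. With $A=\{\sum_i\xi_i<(m+1)\beta\}$, we conclude that on $\Gamma$
$$G_{t,x}\le C\sigma^mZ^{m-1}(1+W)\mathbb1_A\le C\theta^ms(1+W)\mathbb1_A.$$
Since $\Pr(A)\le0.52$, the point $x$ is masked for small $\theta$. By Lemma 3 and induction on $t$, the slab is never evaluated. For an MC rule, this holds with probability at least $1/2$.

*The regret.* On this event, all observed vectors have nonnegative coordinate sum. The set
$$\{\gamma(v+\varphi(x))-q\mathbf1:x\in\mathcal X,\ 0<q<\gamma g\}$$
lies below $r$ and is dominated by the image of the face $\{u=0\}$. Its points have negative coordinate sum, so no observation dominates them. Its volume is $cg\ge c\rho(n,\tau)$. ∎

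**Remark.** The proof also applies to exact EHVI. Take $\tau=1/10$. In the slab, $G_{t,x}\le C\sigma^m(1+\|\xi\|_\infty)^m$ for all $\xi$. This follows from the argument above when $\sigma(1+\|\xi\|_\infty)$ is below a small constant, and from $\Delta_t(y)\le\prod_i|r_i-y_i|$ otherwise. EHVI in the slab is thus at most $C\theta^ms$, while (7) gives at least $0.67c_1s$ at a point of $D$. For $\nu\ge1$, the worst-case regret of EHVI over $f$ and $X_0$ is therefore at least $cn^{-\nu/(md)}$.

**A fixed initial design** A rule that collects its own data might postpone resolving the front and so avoid masking. To prevent this, we hide each useful region so that searching for it tends to reveal the two observations that mask it.

**Theorem 3.** *Let $\nu>0$ and fix any initial design $X_0$. There is $c>0$, depending also on $X_0$, such that whenever $n\ge|X_0|$ and $sZ\le1$, every rule with floor $\tau$ satisfies*
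$$\sup_{f\in\mathcal F}\operatorname ER_n\ge c\,s\,(sZ)^{-\frac d{6d+4\nu}}.$$
*The same holds for every MC rule, with $\tau=1/(2nS)$.*

*Proof.* Constants may now depend on $X_0$. Choose disjoint closed cubes $D,E\subset\mathcal X$ such that $X_0$ meets $D$ and misses $E$. Let $0\le\chi\le1$ be smooth, equal to $0$ on $D$ and to $1$ on $E$. With small constants $\gamma,\theta_1,\theta_2,\theta_3$, chosen in this order, put
$$K=\big\lfloor(sZ)^{-\frac d{3d+2\nu}}\big\rfloor,\quad b=\theta_1K^{-\frac32-\frac\nu d},\quad\sigma_*=\frac{\theta_2s}b,\quad w=\theta_3\sigma_*^{1/\nu},\quad g=\frac{\theta_1w^\nu}{\sqrt K}.$$
Then $b^2\ge\theta_1^2sZ$. Hence $\sigma_*(Z+\beta)<b$ for small $\theta_2$. It follows that $g\le b$ and $w\le\theta_3K^{-1/d}$.

*The objectives.* For $j=1,\dots,K$, define
$$y_j^0=2\gamma e_m-4b\big(je_1+(K+1-j)e_m\big),$$
$$y_j^1=y_j^0-2be_1,\qquad y_j^2=y_j^0-2be_m,\qquad y_j^*=y_j^0-be_m+b\sum_{1<i<m}e_i.$$

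Place $2K$ disjoint cubes $E_j^1,E_j^2$ of side $\ell\asymp K^{-1/d}$ in $E$. Each carries a scaled copy of the following fixed arrangement of smooth cutoffs with values in $[0,1]$. A cutoff $\psi_0$ is supported in the cube and equals $1$ on two disjoint congruent subcubes, called *cells*. Each cell supports cutoffs $\psi_1$ and $\psi_2$, with $\psi_1=1$ on the support of $\psi_2$. Finally, $\psi_2=1$ on a smaller cube, the *core* of the cell. Each core contains $M\ge c/(Kw^d)$ disjoint balls of radius $w$.

Independently for each $j$, choose uniformly one of the four cells in $E_j^1\cup E_j^2$ and one of the $M$ balls in its core. Call them *special*. Starting from $2\gamma\chi e_m$, build $f$ by adding:

- $\psi_0\cdot(y_j^i-2\gamma e_m)$ on each $E_j^i$;
- $\psi_1\cdot(y_j^0-y_j^i)+\psi_2\cdot(y_j^*-y_j^0)$ on special cell $j$, where $E_j^i$ is the cube containing it;
- a bump multiplied by $-ge_1$ on each special ball.

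Thus $f=y_j^i$ on the non-special cells of $E_j^i$, and $f=y_j^*$ on the special core outside the special ball. Outside that ball, every value on $E_j^1\cup E_j^2$ is dominated by $y_j^1$ or $y_j^2$. By (2),
$$\|f_i\|\le C\big(\gamma+\ell^{-\nu}K^{3/2}b+w^{-\nu}K^{1/2}g\big)\le C(\gamma+\theta_1)\le\beta.$$
The same bound holds if a bump is omitted. On $E$ we have $f_m\ge2\gamma-(4K+2)b\ge\gamma$, and elsewhere $0\preceq f$. So $(f,X_0)$ has the decoy $(D,\gamma)$.

*Masking.* Suppose that $y_j^1$ and $y_j^2$ have been observed and special ball $j$ has not been evaluated. Let $x$ lie in special core $j$, with $\sigma=\sigma_t(x)\le\sigma_*$. Omitting bump $j$ does not change the data, so $\|\mu_t(x)-y_j^*\|_\infty\le\beta\sigma$. For $\xi\in\Gamma$, the vector $y=\mu_t(x)+\sigma\xi$ therefore satisfies $\|y-y_j^*\|_\infty<b$.

A point $z\succeq y$ is then dominated by $y_j^1$ if $z_m\ge y_{j,m}^0$, and by $y_j^2$ if $z_1\ge y_{j,1}^0$. Consequently,
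$$G_{t,x}(\xi)\le Cb\sigma\max(\beta-\xi_1,0)\le C\theta_2s(1+W)\mathbb1_A,\qquad A=\{\xi_1<\beta\}.$$
So $x$ is masked for small $\theta_2$.

*Many special balls are missed.* Fix the internal randomness of the rule. For an MC rule, fix it within the event of Lemma 3, which does not depend on $f$. The rule is now deterministic and never selects a masked point.

Call $j$ *guarded* if every evaluation in special cell $j$ comes after both $y_j^1$ and $y_j^2$ have been observed. This has probability at least $1/4$. To see this, fix the choices for the other indices and run the rule with no special cell for $j$. Order the four cells by their first visit, with unvisited cells last. The true run agrees with this run until the special cell is evaluated. So $j$ is guarded if the last cell in this order is the special one.

Call $j$ *early* if one of the first $\lfloor M/20\rfloor$ evaluations in special core $j$ lies in the special ball. Until that ball is evaluated, the run agrees with the run without bump $j$, which does not depend on the ball's position. So $j$ is early with probability at most $1/20$.

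Suppose that $j$ is guarded and not early, and that its special ball is evaluated. Up to and including the first such evaluation, more than $M/20$ evaluations were made in its core. None of them was masked, so each had $\sigma_t(x_t)>\sigma_*$. By Lemma 1(c), the whole run contains at most
$$C\sigma_*^{-d/\nu}=C\theta_3^dw^{-d}\le KM/400$$
such evaluations, for small $\theta_3$. At most $K/20$ indices can therefore be of this kind. The expected number of special balls that are never evaluated is at least
$$K\Big(\frac14-\frac1{20}-\frac1{20}\Big)=\frac{3K}{20}.$$

*The regret.* Suppose that special ball $j$ is never evaluated. Consider the box
$$(y_{j,1}^0-g,\ y_{j,1}^0)\times\prod_{1<i<m}(b,r_i)\times(y_{j,m}^0-b,\ y_{j,m}^0).$$
It lies below $r$, has volume at least $cgb$, and is dominated by the attainable vector $y_j^*-ge_1$. No observation dominates any of its points:

- Values outside the $2K$ cubes, and values on cubes with index below $j$, have too large a first coordinate.
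- Values on cubes with index above $j$ have too large a last coordinate.
- Observed values with index $j$ are dominated by $y_j^1$ or $y_j^2$, so their last or their first coordinate is too large.

The boxes for different $j$ are disjoint. Averaged over $f$ and the internal randomness, the regret is thus at least $cKgb\ge c\sqrt K\,s$. Some $f$ achieves this average, and the definition of $K$ gives the claim. ∎

**Results and discussion** The upper and lower bounds combine as follows.

**Corollary 1.** *Let $\tau_0$ be as in Theorem 1.*

*(a) For $\nu\ge1$, uniformly in $n\ge1$ and $0<\tau\le\tau_0$,*
$$\inf_{\text{rules with floor }\tau}\ \sup_{f\in\mathcal F,\ 1\le|X_0|\le n}\operatorname ER_n\asymp\rho(n,\tau).$$
*The infimum over all strategies has order $\rho^*(n)$.*

*(b) Let $\nu(m-1)\le d$, fix $X_0$, and let $0<\tau_n\le\tau_0$. There are rules with floor $\tau_n$, one for each budget $n$, with $\sup_{f\in\mathcal F}\operatorname ER_n=O(n^{-\nu/d})$ if and only if*
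$$\liminf_{n\to\infty}\ n^{-2\nu/d}\log(1/\tau_n)>0.$$
*MC rules can have this regret only if $\log S=\Omega(n^{2\nu/d})$.*

*Proof.* Part (a) combines Theorem 1, Theorem 2 and Lemma 4. In (b), $\rho^*(n)\asymp s$, and the condition says that $sZ$ is bounded away from zero. If it holds, then $\rho(n,\tau_n)=O(s)$ and Theorem 1(a) applies. Otherwise $sZ\to0$ along a subsequence, and Theorem 3 shows that the worst-case regret divided by $s$ is unbounded. For MC rules, apply the same argument with $\tau_n=1/(2nS)$. ∎

Most experiments of Wang, Yang & Affenzeller (2024) have $m=2$, $d=30$ and $\nu=5/2$. For these values the minimax rate is $n^{-1/12}$, and the alternating rule attains it. With a fixed small floor, the best rate over worst-case designs is $n^{-1/24}$. Polynomially many MC samples improve this by at most a factor of order $(\log n)^{1/4}$. From a fixed design, a fixed floor still forces worst-case regret of order at least $n^{-4/57}$. These rates are asymptotic and do not predict performance at small budgets.

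## 6 Conclusions

We have related the worst-case regret of HVI-based Bayesian optimization to the smallest tail probability that a rule can resolve. Two quantiles of the exact distribution suffice for the minimax rate. When $\nu(m-1)\le d$, rules that respect stochastic dominance can reach this rate only by resolving probabilities of size $\exp(-\Omega(n^{2\nu/d}))$, which is beyond sampling at polynomial cost. The reason is that the same uncertainty yields an improvement of first order at an exposed corner and of $m$-th order along a resolved front.

The results have two main limitations. (1) They assume exact observations and a fixed prior, and the lower bounds concern rules driven by the distribution of the ordinary, nonnegative HVI. Space-filling exploration avoids these bounds, since by (1) it can replace the even iterations in Theorem 1. (2) The matching formula in Corollary 1(a) requires $\nu\ge1$ and a worst-case initial design. For a fixed design we have located the threshold for minimax optimality when $\nu(m-1)\le d$, but the exact rate for coarser floors remains open.

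## A Appendix

*Proof of Lemma 1.* (a) Let $v_{t,x}$ be the component of $k(\cdot,x)$ orthogonal to the span of $\{k(\cdot,x'):x'\in X_t\}$. Then $f_i(x)-\mu_{t,i}(x)=\langle f_i,v_{t,x}\rangle$ and $\sigma_t(x)=\|v_{t,x}\|$. The first claim is the Cauchy–Schwarz inequality. The vectors $v_{t,x_t}$ are mutually orthogonal, so the second follows from Bessel's inequality.

(b) For $x\notin X_t$, take a bump centered at $x$ with radius $w=\operatorname{dist}(x,X_t)/\sqrt d\le1$. It vanishes on $X_t$, so its posterior mean is zero. Part (a) and (2) give $1\le Cw^{-\nu}\sigma_t(x)$.

(c) Take $N$ iterations with $\sigma_t(x_t)\ge u$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the kernel matrix of these $N$ points. Its determinant is the product of the successive conditional variances. Conditioning on fewer points increases these variances, so $\prod_i\lambda_i\ge u^{2N}$.

By (1), applied to a grid, for every $j\ge1$ some subspace of dimension at most $j$ is within distance $Cj^{-\nu/d}$ of every $k(\cdot,x)$. The Eckart–Young theorem gives $\sum_{i>j}\lambda_i\le CNj^{-2\nu/d}$. Taking $j=\lfloor i/2\rfloor$ for $i\ge2$, and using $\lambda_1\le N$, we obtain $\lambda_i\le CNi^{-1-2\nu/d}$. Hence
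$$u^{2N}\le(CN)^N(N!)^{-1-2\nu/d}\le\big(CN^{-2\nu/d}\big)^N,$$
which gives $N\le Cu^{-d/\nu}$. ∎
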